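\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\vep}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hR}{\widehat R_n}

\title[Sharp estimates of the minimal risk]{Sharp estimates of the minimal risk and a two-sided Bennett inequality for suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a two-sided Bernstein inequality for the minimal empirical risk about its mean, for losses with an exponentially integrable envelope. Compared with the recent estimates of Wu and Yang, it needs no entropy or peeling condition, and the maximal variance of the class is replaced by the variance of the near-minimizers. Under their assumptions, the resulting upper confidence bound for the minimal risk is asymptotically exact throughout the moderate deviation range. A second non-asymptotic bound attains the exact large deviation rate. Both follow from a comparison inequality for suprema of sums with arbitrary offsets. That inequality also extends Bousquet's inequality, with unchanged constants, to non-identically distributed summands and to the lower tail, which improves both main theorems of Klein and Rio. For exponentially integrable envelopes it removes the factor $\log n$ from Adamczak's inequality.
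\end{abstract}
\maketitle

\section{Introduction}

\subsection{The minimal risk and its two error probabilities}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\mu$, and let $\mathcal H=\{Q_\theta;\ \theta\in\Theta\}$ be a class of loss functions. The risk, the empirical risk and their infima are
\begin{align*}
R(\theta)&=\mu(Q_\theta), & R_{E,n}(\theta)&=\frac1n\sum_{i=1}^nQ_\theta(Z_i),\\
R_*&=\inf_\theta R(\theta), & \hR&=\inf_\theta R_{E,n}(\theta).
\end{align*}
One observes $\hR$ and wants to locate $R_*$. Upper and lower confidence bounds correspond to estimates of
$$
p_+(n,\vep)=\pp(R_*>\hR+\vep),\qquad p_-(n,\vep)=\pp(R_*<\hR-\vep)\qquad(\vep\in\rr).
$$
Put $G_n(\theta)=R(\theta)-R_{E,n}(\theta)$ and $\Delta(\theta)=R(\theta)-R_*$. Then
\begin{equation}\label{offset}
R_*-\hR=\sup_\theta\,\bigl(G_n(\theta)-\Delta(\theta)\bigr).
\end{equation}
The problem therefore concerns a centered empirical process shifted by deterministic \emph{offsets}. The offsets should prevent parameters of large risk from influencing the fluctuations, and a sharp inequality has to reflect this.

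\subsection{The inequalities of Bousquet and Klein--Rio}
Let $(X_{i,t})_{t\in T}$, $1\le i\le n$, be independent centered processes indexed by a countable set, with $X_{i,t}\le b$. Write
\begin{equation}\label{UV}
S_t=\sum_{i=1}^nX_{i,t},\qquad U=\sup_tS_t,\qquad V=\sup_t\var(S_t),
\end{equation}
and let $v=V+2b\,\ee U$ and $\phi(u)=e^u-1-u$. For identically distributed summands, Bousquet \cite{Bou} gave Talagrand's inequality \cite{Tal} the form
\begin{equation}\label{bousquet}
\log\ee e^{\lambda(U-\ee U)}\le \frac{v}{b^2}\,\phi(\lambda b),\qquad\lambda>0 .
\end{equation}
Thus $U-\ee U\le\sqrt{2vx}+bx/3$ with probability at least $1-e^{-x}$. For summands with different laws, his argument requires $\sum_i\sup_t\ee X_{i,t}^2$ in place of $V$, and this can be $n$ times larger.

Klein and Rio \cite{KR} treated different laws, and also the lower tail, with the factor $v$, assuming $|X_{i,t}|\le b$. They obtain the deviation $\sqrt{2vx}+3bx/2$ on the right. On the left they bound the log-Laplace transform by $v\phi(3\lambda b)/(9b^2)$, which gives $\sqrt{2vx}+bx$. They note that their results are suboptimal for large deviations. As far as we know, \eqref{bousquet} has not been proved in either of these two cases.

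\subsection{The estimates of Wu and Yang}
Our starting point is the paper \cite{WY}. The hypotheses of its upper bounds for $R_*$ imply
\begin{equation}\label{WY}
\sup_\theta\|Q_\theta\|_{\psi_1}<\infty,\qquad \int_0^1\log\mathcal P(\Theta,d_{\psi_1},u)\,du<\infty,
\end{equation}
where $\mathcal P$ is the packing number and $d_{\psi_1}(\theta,\theta')=\|Q_\theta-Q_{\theta'}\|_{\psi_1}$. Wu and Yang cut $\Theta$ into finitely many layers $\mathbf M_k=\{\sqrt k\,\delta\le\Delta\le\sqrt{k+1}\,\delta\}$ and bound $\ee\sup_{\mathbf M_k}G_n$ by an entropy integral $b(n,\mathbf M_k)$. They then impose a \emph{peeling condition}, consisting of one inequality per layer between $n$, $x$, $\delta$ and these integrals.

Let $\sigma^2(\theta)=\var_\mu(Q_\theta)$, $\sigma^2(\Theta)=\sup_\theta\sigma^2(\theta)$ and $R^*=\sup_\theta R(\theta)$. If $Q_\theta\ge-L$, their Theorem 3.7 gives $p_+(n,\vep)\le e^{-x}+e^{-x}/(1-e^{-x})$ for
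\begin{equation}\label{WYeps}
\vep=b(n,\mathbf M_0)+\sqrt{\frac{2\bigl(\sigma^2(\Theta)+2(L+R^*)b(n,\mathbf M_0)\bigr)x}{n}}+\frac{(L+R^*)x}{3n}.
\end{equation}
Their Theorem 3.10 allows the negative parts $Q_\theta^-$ to have an envelope in $L_{\psi_1}$. There $L$ is a truncation level and $\vep$ is at least twice \eqref{WYeps}. For $p_-$ they apply a scalar Bernstein inequality at one minimizer of $R$ (Theorems 2.9 and 2.11 of \cite{WY}).

\subsection{Other related work}
For envelopes $F_i$ in $L_{\psi_\alpha}$, $\alpha\le1$, the standard tool is Adamczak's inequality \cite[Theorem 4]{Ada}. It involves $\|\max_iF_i\|_{\psi_\alpha}$, which has order $\log n$ for exponential tails. Marchina \cite{Mar21} proved Fuk--Nagaev inequalities for unbounded and possibly non-centered i.i.d.\ processes. For nonnegative losses, Eshima, Esposito and Paudice \cite[Corollary 3.14]{EEP} recently obtained a uniform risk bound with fluctuation term $(2\sup_\theta\mu(Q_\theta^2)\,x/n)^{1/2}$, together with versions for lower moments.

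For uniformly bounded i.i.d.\ classes, Marchina \cite{Mar19} obtained as rate function the Legendre transform of the supremum of the log-Laplace transforms, up to a corrective term. Bahmani \cite{Bah} combines the Cram\'er transforms of the individual functions with a generic chaining term. The asymptotic theory of large and moderate deviations for empirical processes is in \cite{Wu}.

Localization by peeling is developed in \cite{Kol}, and complexities with offsets in \cite{LRS}. Boucheron and Massart \cite{BM} proved concentration of $R_{E,n}(\theta_*)-\hR$, where $\theta_*$ minimizes $R$, for bounded losses under a margin condition. In that setting their result already localizes the variance. We assume neither boundedness, nor a margin condition, nor the existence of $\theta_*$.

\subsection{Purposes of this work}
We have three aims.
\begin{enumerate}
\item We prove an inequality of Talagrand type that keeps track of arbitrary offsets (Theorem \ref{thmC}). It gives \eqref{bousquet} for different laws and for the lower tail (Corollary \ref{corB}). It also gives an unbounded version without $\log n$ (Corollary \ref{corE}).
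\item We show that $R_*-\hR$ stays within $\sqrt{2v_nx/n}+Mx/n$ of its mean, except with probability $e^{-x}$ on each side, where $v_n$ is a localized variance. This is our main result on the minimal risk (Theorem \ref{thmM}). Under \eqref{WY} its leading term is the best possible for each individual problem (Corollary \ref{corMD}).
\item We give a non-asymptotic bound on $p_+$ that has the exact large deviation exponent (Theorem \ref{thmLD}).
\end{enumerate}

\subsection{Organization}
Section 2 states the inequalities for suprema and Section 3 the estimates of the minimal risk. They are proved in Sections 4 and 5 respectively. The Appendix contains two auxiliary lemmas.

\medskip
\noindent{\bf Notations.}
\begin{itemize}
\item $\|Y\|_{\psi_1}=\inf\{K>0;\ \ee e^{|Y|/K}\le2\}$ and $u^+=u\vee0$.
\item $\phi(u)=e^u-1-u$ and $h(u)=(1+u)\log(1+u)-u$. We use freely that $\phi(u)/u^2$ is nondecreasing on $\rr$, that $\phi(u)\le\phi(|u|)$, and that
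\begin{equation}\label{phi}
\frac{\phi(\lambda L)}{L^2}\le\frac{\lambda^2}{2(1-\lambda L/3)},\qquad 0<\lambda<3/L .
\end{equation}
\end{itemize}

\section{Talagrand-type concentration inequalities with offsets}

\subsection{Framework}
In this section $T$ is a nonempty countable set, and $(X_{i,t})_{t\in T}$, $1\le i\le n$, are independent processes whose coordinates are integrable and centered. Their laws may differ. We are given random variables $F_i\ge0$ such that
$$
X_{i,t}\le F_i\quad\text{a.s., for all }i\text{ and }t.
$$
We call these envelopes \emph{two-sided} if $|X_{i,t}|\le F_i$. In addition to \eqref{UV}, we write, for $L>0$,
$$
\Lambda_t(\lambda)=\log\ee e^{\lambda S_t},\qquad V_t=\var(S_t),\qquad \bar L=\max_i\ee(F_i\vee L).
$$

\subsection{The comparison inequality}

\begin{thm}\label{thmC}
Let $\lambda,L>0$, assume $\ee e^{\lambda F_i}<\infty$ for all $i$, and let $(y_t)_{t\in T}$ be any real numbers.
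\begin{enumerate}
\item We have
\begin{align*}
&\log\ee\exp\sup_t\bigl(y_t+\lambda S_t-\Lambda_t(\lambda)\bigr)\\
&\qquad\le\ee\sup_t\bigl(y_t+\lambda e^{\lambda\bar L}S_t\bigr)+e^{\lambda\bar L}\sum_i\ee\,\phi\bigl(\lambda(F_i-L)^+\bigr).
\end{align*}
\item Suppose the $X_{i,t}$ are square integrable. Let $c\ge\phi(\lambda L)/L^2$ and $\rho=\sum_i\ee[\phi(\lambda F_i)\one_{\{F_i>L\}}]$. Then
$$
\log\ee\exp\sup_t\bigl(y_t+\lambda S_t-cV_t\bigr)\le\ee\sup_t\bigl(y_t+(\lambda+2c\bar L)S_t\bigr)+\rho .
$$
\item In the setting of {\rm(2)}, if the envelopes are two-sided and $2c\bar L\le\lambda$, then
$$
\log\ee\exp\Bigl(-\sup_t\bigl(y_t+\lambda S_t+cV_t\bigr)\Bigr)\le-\ee\sup_t\bigl(y_t+(\lambda-2c\bar L)S_t\bigr)+\rho .
$$
\end{enumerate}
\end{thm}

If $F_i\le L$ for all $i$, then $\bar L=L$ and the remainder terms vanish. The proof is given in Section 4.

\begin{rmk}
Several of the ideas have earlier sources. Part (1) is a counterpart of Vitale's inequality \cite{Vit}
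$$
\ee\exp\sup_t\bigl(W_t-\tfrac12\ee W_t^2\bigr)\le\exp\ee\sup_tW_t
$$
for centered Gaussian processes. Exponentially compensated suprema were used by Klein and Rio \cite[Section 4]{KR}. We prove a functional inequality for one summand and then tensorize it. This strategy is that of Maurey \cite{Mau} and of Samson \cite{Sam}, who applied it to suprema of sums. The new ingredient is the inequality for one summand (Lemmas \ref{lemS} and \ref{lem1}). In it, each index $t$ is charged its own variance through its offset. This is why the induction produces $\sup_t\sum_i$ and not $\sum_i\sup_t$.
\end{rmk}

\subsection{The bounded case: Bennett's inequality on both sides}

\begin{cor}\label{corB}
Assume $X_{i,t}\le b$, where $b>0$. For all $\lambda>0$,
\begin{equation}\label{laplace}
\log\ee e^{\lambda U}\le\sup_t\Lambda_t(\lambda)+\lambda e^{\lambda b}\,\ee U .
\end{equation}
If $v=V+2b\,\ee U$ is finite and positive, then $Y=U-\ee U$ satisfies, for all $\lambda,u,x>0$,
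\begin{equation}\label{bennett}
\log\ee e^{\lambda Y}\le\frac v{b^2}\,\phi(\lambda b),
\end{equation}
$$
\pp(Y\ge u)\le\exp\Bigl(-\frac v{b^2}\,h\Bigl(\frac{bu}v\Bigr)\Bigr),\qquad
\pp\Bigl(Y>\sqrt{2vx}+\frac{bx}3\Bigr)\le e^{-x}.
$$
If $|X_{i,t}|\le b$, the last three inequalities also hold for $Y=\ee U-U$.
\end{cor}

\begin{rmk}[Optimality of the constants]
Take $b=n=1$. Split an event $B$ of probability $p$ into equally likely events $B_1,\dots,B_m$. For $0<\delta<1$, let $X_{1,t}$ be $(1-\delta)\one_B+\delta\one_{B_t}$ minus its mean. Then $U-\ee U=\one_B-p$. Letting first $m\to\infty$ and then $p\to0$, we get
\begin{align*}
\log\ee e^{\lambda(U-\ee U)}&\sim p\,\phi(\lambda), & \ee U&\sim p\delta,\\
\sup_t\Lambda_t(\lambda)&\sim p\,\phi((1-\delta)\lambda), & V&\sim p(1-\delta)^2 .
\end{align*}
Now let $\delta\to0$. For every $\lambda>0$, the coefficient $\lambda e^{\lambda b}$ in \eqref{laplace} cannot be lowered, and neither can the coefficient $2$ in $v$ for the upper tail. The single variables $\pm(\one_B-p)$ show that $\phi$ cannot be lowered in \eqref{bennett} for either tail.
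\end{rmk}

\subsection{The exponentially integrable case}

\begin{cor}\label{corE}
Assume $V<\infty$ and $\max_i\|F_i\|_{\psi_1}\le K$, where $K>0$. For $L\ge5K$ put
$$
v=V+2\bar L\,\ee U+2nL^2e^{-L/K}.
$$
Then $\bar L\le L+Ke^{-L/K}\le1.002\,L$ and, for all $x>0$,
$$
\pp\Bigl(U>\ee U+\sqrt{2vx}+\frac{Lx}3\Bigr)\le e^{-x}.
$$
If the envelopes are two-sided, then also $\pp(U<\ee U-\sqrt{2vx}-Lx/3)\le e^{-x}$.
\end{cor}

\begin{rmk}
Write $V=n\sigma^2>0$, fix $\delta,\eta>0$, and choose
$$
L=K\max\Bigl\{5,\ 2\log\frac{5K^2}{\delta\sigma^2}\Bigr\}.
$$
Then $2L^2e^{-L/K}\le5K^2e^{-L/(2K)}\le\delta\sigma^2$. So, with probability at least $1-e^{-x}$,
$$
U\le(1+\eta)\ee U+\sqrt{2(1+\delta)Vx}+\Bigl(\frac L3+\frac{\bar L}\eta\Bigr)x .
$$
This has the shape of Adamczak's inequality for $\alpha=1$. The quantity $\|\max_iF_i\|_{\psi_1}$ is replaced by $L$, which does not depend on $n$ in the i.i.d.\ case. The truncation in \cite[Theorem 3.10]{WY} also avoids the maximum. However, it adds the mean of the discarded tail to $\vep$, and for exponential tails that mean is $O(n^{-1/2})$ only when $L$ is at least of order $\log n$. In Corollary \ref{corE} the tail contributes only to the variance factor.
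\end{rmk}

\section{Upper and lower bounds of the minimal risk}

\subsection{Framework}
We use the notation of the Introduction and the following assumptions.

\medskip
\noindent{\bf (A1)} {\it $\Theta$ is nonempty and countable, $\mathcal H\subset L^1(\mu)$, and $R_*>-\infty$.}

\smallskip
\noindent{\bf (A2)} {\it There are a measurable $F\ge0$ and a constant $K>0$ such that $\|F\|_{\psi_1}\le K$ and $R(\theta)-Q_\theta\le F$ for all $\theta$.}
\medskip

Countability serves only for measurability. A separable class, as in \cite{WY}, is replaced by a countable separating set together with a minimizing sequence of $R$. For nonnegative losses, (A2) holds with $F=R^*$ as soon as $R^*<\infty$. We call $F$ \emph{two-sided} if $|R(\theta)-Q_\theta|\le F$ for all $\theta$.

A level $L>0$ is called \emph{admissible} if $F\le L$ a.s.\ or $L\ge5K$. We put
$$
\bar L=\mu(F\vee L),\qquad
\omega_L=\begin{cases}0&\text{if }F\le L\text{ a.s.,}\\ 2L^2e^{-L/K}&\text{otherwise.}\end{cases}
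$$
The bias of $\hR$ and a companion quantity are
$$
\beta_n=R_*-\ee\hR=\ee\sup_\theta(G_n-\Delta),\qquad\beta_n'=\ee\sup_\theta(2G_n-\Delta).
$$
Since $\Delta\ge0$ and $\inf\Delta=0$,
\begin{equation}\label{betas}
0\le\beta_n\le\tfrac12\beta_n'\le\ee\sup_\theta G_n\le\mu(F).
\end{equation}
Finally, for $A\ge0$ we define the localized variances
$$
\sigma_A^2=\sup_\theta\bigl(\sigma^2(\theta)-A\Delta(\theta)\bigr),\qquad
\sigma_*^2=\lim_{r\downarrow0}\ \sup_{\Delta(\theta)\le r}\sigma^2(\theta).
$$
For every $r>0$ we have $\sigma_*^2\le\sigma_A^2\le\max\{\sup_{\Delta\le r}\sigma^2(\theta),\ \sigma^2(\Theta)-Ar\}$. Hence
\begin{equation}\label{sigmalim}
\sigma_A^2\downarrow\sigma_*^2\quad\text{as }A\uparrow\infty,\qquad\text{provided }\sigma^2(\Theta)<\infty .
\end{equation}

\subsection{A two-sided Bernstein inequality with localized variance}

\begin{thm}\label{thmM}
Assume {\bf(A1)} and {\bf(A2)}. Let $L$ be admissible and let $A\ge0$ satisfy $\sigma_A^2<\infty$. Set
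$$
v_n=\sigma_A^2+(A+2\bar L)\beta_n'+\omega_L,\qquad
\eta(n,x)=\sqrt{\frac{2v_nx}n}+\Bigl(A+\bar L+\frac L3\Bigr)\frac xn .
$$
The following hold for all $n\ge1$ and $x>0$.
\begin{enumerate}
\item {\bf(Upper bound)} $\quad p_+\bigl(n,\ \beta_n+\eta(n,x)\bigr)\le e^{-x}$.
\item {\bf(Lower bound)} If $F$ is two-sided, then $\ p_-\bigl(n,\ \eta(n,x)-\beta_n\bigr)\le e^{-x}$.
\end{enumerate}
In the two-sided case, $|R_*-\hR-\beta_n|\le\eta(n,x)$ with probability at least $1-2e^{-x}$.
\end{thm}

The proof is given in Section 5.

\begin{rmk}[The assumptions]\label{rmkH}
Let $w_n=\|\sup_\theta|G_n(\theta)|\|_{\psi_1}$. Under \eqref{WY}, Theorem 3.3(2) of \cite{WY} shows that $w_n$ is finite for $n\ge2$ and is $O(n^{-1/2})$. Integrating out $Z_2$ by Jensen's inequality gives $\|\sup_\theta|R(\theta)-Q_\theta|\|_{\psi_1}\le2w_2$. So both parts of Theorem \ref{thmM} apply whenever Theorem 3.7 or 3.10 of \cite{WY} does, and then $\beta_n'=O(n^{-1/2})$. Theorem \ref{thmM} itself requires no entropy bound and no relation between $n$ and $x$. Part (1) asks only for second moments of the upper tails of the losses.
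\end{rmk}

\begin{rmk}[The bias]
By \eqref{betas}, any bound on $\ee\sup_\theta G_n$ may be inserted in part (1), whether it comes from VC dimension, bracketing or $d_{\psi_1}$-entropy. Local bounds may be used as well. With $\mathbf M_0=\{\Delta\le\delta\}$ we have
$$
\sup_\theta(G_n-\Delta)\le\sup_{\mathbf M_0}G_n+\bigl(2\sup_\theta|G_n|-\delta\bigr)^+ .
$$
Lemma \ref{lemT}(1) then gives $\beta_n\le b(n,\mathbf M_0)+2w_ne^{-\delta/(2w_n)}$ for every $\delta>0$.

The term $\beta_n$ cannot be avoided. If $F$ is two-sided, part (2) shows that $p_+(n,\vep)<1/2$ forces $\vep\ge\beta_n-\eta(n,\log2)$. Part (2) also raises the lower confidence bound by $\beta_n$, a gain that an argument at a single minimizer cannot detect.
\end{rmk}

\subsection{Exactness in moderate deviations}

\begin{cor}\label{corMD}
Assume {\bf(A1)}, {\bf(A2)} and $\sigma_*>0$. Suppose $\mathcal H$ is bounded in $L_{\psi_1}(\mu)$ and totally bounded in $L^2(\mu)$. Let $x_n\to\infty$ with $x_n=o(n)$ and $\beta_n'=o(\sqrt{x_n/n})$.
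\begin{enumerate}
\item For suitable $A=A_n$ and $L=L_n$, the bound of Theorem \ref{thmM}{\rm(1)} satisfies
$$
\beta_n+\eta(n,x_n)=(1+o(1))\,\sigma_*\sqrt{2x_n/n}.
$$
\item Every sequence $(\vep_n)$ with $p_+(n,\vep_n)\le e^{-x_n}$ satisfies
$$
\vep_n\ge(1-o(1))\,\sigma_*\sqrt{2x_n/n}.
$$
\end{enumerate}
\end{cor}

\begin{rmk}[Comparison with \cite{WY}]
Suppose \eqref{WY} holds and $\sigma_*>0$. By Remark \ref{rmkH}, the corollary applies to every sequence with $1\ll x_n\ll n$. In this range, the bound of \cite[Theorem 3.7]{WY} exceeds ours asymptotically by a factor of at least $\sigma(\Theta)/\sigma_*$. For \cite[Theorem 3.10]{WY} the factor is at least $2\sigma(\Theta)/\sigma_*$. For fixed $n$ and $x$ the bounds involve different quantities, and we do not claim a term-by-term comparison.

The ratio can be arbitrarily large. Consider least squares with standard Gaussian design and independent $N(0,\tau^2)$ noise, and let $\Theta$ be the unit ball about the true parameter. Then $\sigma^2(\theta)=2(\tau^2+\Delta(\theta))^2$ with $0\le\Delta\le1$, so that $\sigma(\Theta)/\sigma_*=1+\tau^{-2}$. Here Theorem \ref{thmM}(1) applies with $F=L=1+\tau^2$ and $A=2+4\tau^2$, for which $\omega_L=0$ and $\sigma_A=\sigma_*$.
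\end{rmk}

\subsection{A non-asymptotic bound with the Cram\'er rate}
For fixed $\vep>0$ the variance no longer determines the decay of $p_+$. For $0<\lambda\le\infty$, define
$$
I_\lambda(\vep)=\inf_\theta\ \sup_{0\le l<\lambda}\Bigl\{-l(R_*-\vep)-\log\mu\bigl(e^{-lQ_\theta}\bigr)\Bigr\},\qquad I=I_\infty .
$$
Thus $I(\vep)$ is the smallest of the Chernoff exponents of the individual events $\{R_{E,n}(\theta)<R_*-\vep\}$. Put $e_n=\ee\sup_\theta G_n(\theta)^+$.

\begin{thm}\label{thmLD}
Assume {\bf(A1)} and {\bf(A2)}.
\begin{enumerate}
\item Let $\lambda>0$ satisfy $\mu(e^{\lambda F})<\infty$. For all $n\ge1$ and $\vep,L>0$, with $\bar L=\mu(F\vee L)$,
$$
\frac1n\log p_+(n,\vep)\le-I_\lambda(\vep)+e^{\lambda\bar L}\Bigl(\lambda e_n+\mu\bigl(\phi(\lambda(F-L)^+)\bigr)\Bigr).
$$
In particular, if $F\le L$, then $p_+(n,\vep)\le\exp\bigl(-n\,[I_\lambda(\vep)-\lambda e^{\lambda L}e_n]\bigr)$.
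\item Suppose that $e_n\to0$ and that $\mu(e^{\lambda F})<\infty$ for all $\lambda$. Let $\vep>0$ be a continuity point of the nondecreasing function $I$. Then $\frac1n\log p_+(n,\vep)$ converges to $-I(\vep)$, and so does the bound in {\rm(1)} optimized over $\lambda$ and $L$.
\end{enumerate}
\end{thm}

\begin{rmk}
No variance is assumed here. The rate $I$ has the form $\inf_\theta\sup_l$. The Legendre transform of a supremum of log-Laplace transforms, as used in \cite{Mar19}, has the form $\sup_l\inf_\theta$ and is never larger. Limits of the kind in Theorem \ref{thmLD}(2) and Corollary \ref{corMD}(2) belong to the classical theory \cite{Wu}. We include them to show that the non-asymptotic bounds lose nothing at first order.
\end{rmk}

\section{Proofs of Theorem \ref{thmC} and its corollaries}

\subsection{A scalar lemma}
In the next two lemmas, $F\ge0$ is a random variable with $\ee e^F<\infty$, and the numbers $L>0$, $\bar L\ge\ee(F\vee L)$ and $c\ge\phi(L)/L^2$ are fixed. For a centered variable $\xi$ we consider two choices of parameters:
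\begin{align*}
\text{(I)}\quad&\gamma(\xi)=\log\ee e^\xi, &&\kappa=e^{\bar L}-1, &&r=e^{\bar L}\,\ee\phi((F-L)^+);\\
\text{(II)}\quad&\gamma(\xi)=c\,\ee\xi^2, &&\kappa=2c\bar L, &&r=\ee[\phi(F)\one_{\{F>L\}}].
\end{align*}
In case (II), $\xi$ is assumed square integrable.

\begin{lem}\label{lemS}
Let $\xi$ be centered and $a\ge0$. Let $D$ be a random variable such that $\xi-a\le D\le F$ and $m:=\ee D\ge0$. In both cases,
\begin{equation}\label{S+}
\log\ee e^{D}\le m+\gamma(\xi)+\kappa(m+a)+r .
\end{equation}
In case {\rm(II)}, if also $D\ge-F$, then
\begin{equation}\label{S-}
\log\ee e^{-D}\le-m+\gamma(\xi)+\kappa(m+a)+r .
\end{equation}
\end{lem}

\begin{proof}
Put $Y=D+a-\xi$ and $D'=D\wedge L$. Then
\begin{equation}\label{basic}
Y\ge0,\qquad\ee Y=m+a,\qquad\ee D'\ge m-\ee(F-L)^+\ge L-\bar L .
\end{equation}

{\bf Case (I).} Let $N=\ee e^{D'}$ and $q=e^{D'}/N$, and write $\ee_q$ for expectation with respect to the density $q$. By Jensen's inequality and \eqref{basic}, $\log N\ge L-\bar L$. Hence $q\le e^{\bar L}$. Jensen's inequality also gives
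$$
\log\ee e^\xi=\log N+\log\ee_qe^{\xi-D'}\ge\log N+\ee_q(\xi-D').
$$
From $\log u\le u-1$ we get
$$
\log\ee e^D=\log N+\log\ee_qe^{D-D'}\le\log N+\ee_q(D-D')+\ee_q\phi(D-D').
$$
The last term is at most $r$, because $0\le D-D'\le(F-L)^+$. Subtracting the two inequalities,
$$
\log\ee e^D-\log\ee e^\xi\le\ee_qY-a+r\le e^{\bar L}(m+a)-a+r .
$$
This is \eqref{S+}.

{\bf Case (II).} On $\{D\le L\}$ we have $\phi(D)\le cD^2$, and on its complement $L<D\le F$. Therefore
$$
\phi(D)\le cD'^2+\phi(F)\one_{\{F>L\}}.
$$
If $|D|\le F$, the same bound holds for $\phi(-D)$, as one sees by separating $|D|\le L$ from $|D|>L$. Since $\log\ee e^{\pm D}\le\pm m+\ee\phi(\pm D)$, both assertions follow once we show
\begin{equation}\label{second}
\ee D'^2\le\ee\xi^2+2\bar L(m+a).
\end{equation}
We have $D'(D-D')\ge0$, $D'\le L$ and $Y\ge0$. Hence, pointwise,
$$
D'^2-\xi^2\le2D'(D'-\xi)\le2D'(D-\xi)=2D'Y-2aD'\le2LY-2aD'.
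$$
By \eqref{basic}, the right side has expectation at most $2L(m+a)+2a(\bar L-L)$. Since $m\ge0$, this is at most $2\bar L(m+a)$, which proves \eqref{second}.
\end{proof}

\subsection{One summand}

\begin{lem}\label{lem1}
Let $T$ be finite, let $\xi_t\le F$ $(t\in T)$ be centered, and put $\gamma_t=\gamma(\xi_t)$. In both cases, for every $y\in\rr^T$,
\begin{equation}\label{one+}
\log\ee\exp\max_t(y_t+\xi_t-\gamma_t)\le\ee\max_t\bigl(y_t+(1+\kappa)\xi_t\bigr)+r .
\end{equation}
In case {\rm(II)}, if $|\xi_t|\le F$ for all $t$ and $\kappa\le1$, then
\begin{equation}\label{one-}
\log\ee\exp\Bigl(-\max_t(y_t+\xi_t+\gamma_t)\Bigr)\le-\ee\max_t\bigl(y_t+(1-\kappa)\xi_t\bigr)+r .
\end{equation}
\end{lem}

\begin{proof}
Neither inequality is affected by adding the same constant to all the $y_t$.

For \eqref{one+}, put $a_t=\gamma_t-y_t$ and normalize so that $\min_ta_t=0$. Let
$$
D=\max_t(\xi_t-a_t),\qquad m=\ee D .
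$$
Then $\xi_t-a_t\le D\le F$ for every $t$. Also $m\ge0$, because some $a_t$ vanishes. Since $m+\gamma_t=y_t+(m+a_t)$, inequality \eqref{S+} reads
$$
\log\ee e^D\le y_t+(1+\kappa)(m+a_t)+r\qquad\text{for every }t\in T .
$$
These are inequalities between real numbers, so they may be averaged against any probability on $T$. Let $\tau$ be a random index at which the maximum defining $D$ is attained, and average against the law of $\tau$. As $m+\ee a_\tau=\ee\xi_\tau$, we obtain
$$
\log\ee e^D\le\ee\bigl(y_\tau+(1+\kappa)\xi_\tau\bigr)+r ,
$$
which implies \eqref{one+}.

For \eqref{one-}, put $a_t=-\gamma_t-y_t$, normalize so that $\min_ta_t=0$, and define $D$ and $m$ by the same formulas. Now $|D|\le F$, and \eqref{S-} reads
$$
\log\ee e^{-D}\le-y_t-(1-\kappa)(m+a_t)+r\qquad\text{for every }t\in T .
$$
This time let $\tau$ maximize $y_t+(1-\kappa)\xi_t$. From $D\ge\xi_\tau-a_\tau$ we get $m+\ee a_\tau\ge\ee\xi_\tau$. Averaging against the law of $\tau$ and using $1-\kappa\ge0$ gives \eqref{one-}.
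\end{proof}

\subsection{Proof of Theorem \ref{thmC}}
By monotone convergence we may assume that $T$ is finite. Replacing $(X_{i,t},F_i,L,c)$ by $(\lambda X_{i,t},\lambda F_i,\lambda L,c/\lambda^2)$, we may also assume $\lambda=1$. We use case (I) for part (1) and case (II) for parts (2) and (3). Let $\gamma_{i,t}=\gamma(X_{i,t})$, and let $r_i$ be the value of $r$ for $F_i$. The constant $\kappa$ does not depend on $i$. By independence, $\sum_i\gamma_{i,t}$ equals $\Lambda_t(1)$ in case (I) and $cV_t$ in case (II).

For parts (1) and (2), take
$$
\Phi(y)=\max_ty_t,\qquad A_i=(X_{i,t}-\gamma_{i,t})_t,\qquad B_i=((1+\kappa)X_{i,t})_t .
$$
For part (3), take
$$
\Phi(y)=-\max_ty_t,\qquad A_i=(X_{i,t}+\gamma_{i,t})_t,\qquad B_i=((1-\kappa)X_{i,t})_t .
$$
In each situation Lemma \ref{lem1} says that $\log\ee e^{\Phi(y+A_i)}\le\ee\Phi(y+B_i)+r_i$ for all $y\in\rr^T$. By Lemma \ref{lemP}, the same inequality holds for $\sum_iA_i$, $\sum_iB_i$ and $\sum_ir_i$. This is the assertion. \qed

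\subsection{Proofs of Corollaries \ref{corB} and \ref{corE}}
Inequality \eqref{laplace} follows from Theorem \ref{thmC}(1) with $y=0$ and $F_i=L=b$.

Now let $V<\infty$ and $c=\phi(\lambda L)/L^2$. We claim that
\begin{equation}\label{both}
\log\ee e^{\pm\lambda(U-\ee U)}\le c\,(V+2\bar L\,\ee U)+\rho,
\end{equation}
where the minus sign requires two-sided envelopes. For the plus sign, use Theorem \ref{thmC}(2) with $y=0$ and $V_t\le V$. For the minus sign with $2c\bar L\le\lambda$, use part (3) in the same way. If $2c\bar L>\lambda$, fix any $t$ and note that $\ee U\ge0$. Then
$$
\log\ee e^{-\lambda U}\le\log\ee e^{-\lambda S_t}\le\sum_i\ee\phi(-\lambda X_{i,t})\le cV+\rho,
$$
and adding $\lambda\ee U\le2c\bar L\,\ee U$ gives \eqref{both}.

With $F_i=L=b$, inequality \eqref{both} is \eqref{bennett}. The two tail bounds follow by the usual Chernoff computation and \eqref{phi}. For the second one we use the following standard fact \cite[Section 2.4]{BLM}: if $\log\ee e^{\lambda Y}\le v\lambda^2/(2(1-M\lambda))$ for $0<\lambda<1/M$, then $\pp(Y>\sqrt{2vx}+Mx)\le e^{-x}$ for all $x>0$.

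In Corollary \ref{corE}, the bound on $\bar L$ is Lemma \ref{lemT}(1). For $0<\lambda<3/L$ we have $\ee e^{\lambda F_i}<\infty$, and Lemma \ref{lemT}(2) gives $\rho\le2cnL^2e^{-L/K}$. So the right side of \eqref{both} is at most $cv$. We conclude by \eqref{phi} and the same fact, with $M=L/3$. \qed

\section{Proofs of the bounds of the minimal risk}

\subsection{Proof of Theorem \ref{thmM}}
Fix $0<s\le1/(2(A+\bar L))$. For $u\in\{-s,0,s\}$ put
$$
g(u)=\ee\sup_\theta\Bigl((1+2\bar Lu)G_n(\theta)-\Delta(\theta)+u\,\sigma^2(\theta)\Bigr).
$$
Note that $g(0)=\beta_n$.

\smallskip
{\bf Step 1 (Laplace transforms).} Define $\lambda$ by $1/\lambda=1/(2s)+L/3$, and let $c=\lambda s$. Then $\lambda<3/L$ and $c=\lambda^2/(2(1-\lambda L/3))$. So $c\ge\phi(\lambda L)/L^2$ by \eqref{phi}. Moreover $2c\bar L\le\lambda$.

We apply Theorem \ref{thmC} to $X_{i,\theta}=R(\theta)-Q_\theta(Z_i)$ and $F_i=F(Z_i)$. Here $S_\theta=nG_n(\theta)$ and $V_\theta=n\sigma^2(\theta)$. Admissibility of $L$ and Lemma \ref{lemT}(2) give $\mu(e^{\lambda F})<\infty$ and $\rho\le nc\,\omega_L$. Take $y_\theta=-n\lambda\Delta(\theta)+cV_\theta$ in part (2), and $y_\theta=-n\lambda\Delta(\theta)-cV_\theta$ in part (3). By \eqref{offset}, we obtain
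\begin{equation}\label{step1}
\log\ee e^{\pm n\lambda(R_*-\hR)}\le n\lambda\bigl(\pm g(\pm s)+s\,\omega_L\bigr).
\end{equation}
Here and below, the lower sign requires $F$ to be two-sided.

\smallskip
{\bf Step 2 (localization).} We have $\sigma^2(\theta)\le\sigma_A^2+A\Delta(\theta)$ and the identity
\begin{align*}
&(1+2\bar Ls)G_n-(1-As)\Delta\\
&\qquad=\bigl(1-2(A+\bar L)s\bigr)(G_n-\Delta)+(A+2\bar L)s\,(2G_n-\Delta).
\end{align*}
Both coefficients on the right are nonnegative, and $\beta_n\ge0$. Therefore
$$
g(s)\le\beta_n+s\bigl(\sigma_A^2+(A+2\bar L)\beta_n'\bigr)=\beta_n+s(v_n-\omega_L).
$$
The expression inside the supremum defining $g(u)$ is affine in $u$, so $g(s)+g(-s)\ge2g(0)$. It follows that $-g(-s)\le-\beta_n+s(v_n-\omega_L)$. Thus \eqref{step1} gives
$$
\log\ee e^{\pm n\lambda(R_*-\hR-\beta_n)}\le n\lambda s\,v_n .
$$

\smallskip
{\bf Step 3 (choice of $s$).} By Markov's inequality,
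$$
\pp\Bigl(\pm(R_*-\hR-\beta_n)>sv_n+\frac x{2ns}+\frac{Lx}{3n}\Bigr)\le e^{-x}.
$$
Choose $s$ so that $1/(2s)=A+\bar L+\sqrt{nv_n/(2x)}$. This value is allowed, and
$$
sv_n\le\sqrt{\frac{v_nx}{2n}},\qquad\frac x{2ns}=\sqrt{\frac{v_nx}{2n}}+(A+\bar L)\frac xn .
$$
The threshold is therefore at most $\eta(n,x)$, which proves both parts. \qed

\subsection{Proof of Corollary \ref{corMD}}
(1) Boundedness in $L_{\psi_1}$ gives $\sigma^2(\Theta)<\infty$. For fixed $A$ and fixed admissible $L$, the hypotheses and \eqref{betas} give
$$
\frac{\beta_n+\eta(n,x_n)}{\sqrt{2x_n/n}}\longrightarrow\sqrt{\sigma_A^2+\omega_L}.
$$
By \eqref{sigmalim}, the limit tends to $\sigma_*$ as $A,L\to\infty$. It suffices to let $A_n$ and $L_n$ grow slowly enough.

(2) Choose $\theta_k$ with $\Delta(\theta_k)\to0$ and $\sigma(\theta_k)\to\sigma_*$. By total boundedness, a subsequence of $(Q_{\theta_k})$ converges in $L^2(\mu)$ and $\mu$-a.e.\ to some function $Q$. This function has mean $R_*$ and variance $\sigma_*^2$, and it lies in $L_{\psi_1}(\mu)$ by Fatou's lemma. Moreover $\hR\le\frac1n\sum_iQ(Z_i)$ a.s.

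Fix $0<u<\sigma_*$. The moderate deviation principle for exponentially integrable i.i.d.\ variables \cite[Theorem 3.7.1]{DZ} gives
\begin{align*}
p_+\Bigl(n,u\sqrt{\frac{2x_n}n}\Bigr)&\ge\pp\Bigl(\frac1n\sum_i\bigl(R_*-Q(Z_i)\bigr)>u\sqrt{\frac{2x_n}n}\Bigr)\\
&=\exp\Bigl(-(1+o(1))\frac{u^2}{\sigma_*^2}\,x_n\Bigr).
\end{align*}
For large $n$ this exceeds $e^{-x_n}$. Since $p_+(n,\cdot)$ is nonincreasing, $\vep_n>u\sqrt{2x_n/n}$ for large $n$. Let $u\uparrow\sigma_*$. \qed

\subsection{Proof of Theorem \ref{thmLD}}
Write
$$
k_\theta(l,\vep)=l(\Delta(\theta)+\vep)-\log\mu\bigl(e^{l(R(\theta)-Q_\theta)}\bigr).
$$
This is the expression in braces in the definition of $I_\lambda$. It is concave in $l$ and vanishes at $l=0$. When $\mu(e^{\lambda F})<\infty$, it is continuous in $l$ on $[0,\lambda]$.

(1) Let $l_\theta$ maximize $k_\theta(\cdot,\vep)$ on $[0,\lambda]$, and put
$$
X_{i,\theta}=\frac{l_\theta}\lambda\bigl(R(\theta)-Q_\theta(Z_i)\bigr)\le F(Z_i).
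$$
Let $S_\theta$ and $\Lambda_\theta$ be associated with these variables as in Section 2. If $R_*>\hR+\vep$, then $G_n(\theta)>\Delta(\theta)+\vep$ for some $\theta$. For this $\theta$,
$$
\lambda S_\theta-\Lambda_\theta(\lambda)\ge nk_\theta(l_\theta,\vep)\ge nI_\lambda(\vep).
$$
Also $\ee\sup_\theta S_\theta\le ne_n$. Markov's inequality and Theorem \ref{thmC}(1) with $y=0$ give the bound.

(2) Let $B_n$ be the infimum over $\lambda$ and $L$ of the bound in (1). For fixed $\lambda$,
$$
e^{\lambda\bar L}\mu\bigl(\phi(\lambda(F-L)^+)\bigr)\le e^{\lambda\mu(F)}\mu\bigl(e^{\lambda F}\one_{\{F>L\}}\bigr)\longrightarrow0\qquad(L\to\infty).
$$
Hence $\limsup_nB_n\le-I_\lambda(\vep)$ for every finite $\lambda$.

Let $0<\vep'<\vep$ and fix $\theta$. If $k_\theta(\lambda,\vep')\ge0$, then $k_\theta(\lambda,\vep)\ge\lambda(\vep-\vep')$. Otherwise, by concavity, $k_\theta(\cdot,\vep')$ is negative on $[\lambda,\infty)$, so its supremum over $[0,\infty)$ is attained in $[0,\lambda]$. Taking both cases into account,
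$$
I_\lambda(\vep)\ge\min\{I(\vep'),\ \lambda(\vep-\vep')\}.
$$
Letting $\lambda\to\infty$ gives $\limsup_nB_n\le-I(\vep')$.

Conversely, let $\vep''>\vep$. For each $\theta$ we have $p_+(n,\vep)\ge\pp(G_n(\theta)>\Delta(\theta)+\vep)$. The lower bound in Cram\'er's theorem on $\rr$ \cite[Theorem 2.2.3]{DZ} then gives
$$
\liminf_n\frac1n\log p_+(n,\vep)\ge-\sup_{l\ge0}k_\theta(l,\vep'').
$$
Optimizing over $\theta$, we obtain
$$
-I(\vep'')\le\liminf_n\frac1n\log p_+(n,\vep)\le\limsup_nB_n\le-I(\vep').
$$
Since $\frac1n\log p_+(n,\vep)\le B_n$ for every $n$, the claim follows as $\vep'\uparrow\vep$ and $\vep''\downarrow\vep$. \qed

\section{Appendix}

The first lemma is the usual tensorization argument for infimum-convolution inequalities (compare \cite{Mau,Sam}), in the form we need.

\begin{lem}\label{lemP}
Let $\Phi:\rr^d\to\rr$ be Lipschitz, and let $(A_i,B_i)$, $1\le i\le n$, be independent pairs of integrable random vectors in $\rr^d$. Suppose that, for some real numbers $r_i$,
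$$
\log\ee e^{\Phi(y+A_i)}\le\ee\Phi(y+B_i)+r_i\qquad\text{for all }y\in\rr^d\text{ and all }i.
$$
Then $\log\ee e^{\Phi(y+\sum_iA_i)}\le\ee\Phi(y+\sum_iB_i)+\sum_ir_i$ for all $y\in\rr^d$.
\end{lem}

\begin{proof}
By induction it suffices to treat $n=2$. Let $\ee_i$ denote integration in the $i$-th pair. Put $H=\Phi(y+A_1+B_2)$ and $\ell=\log\ee_1e^H$. The variable $\ell$ is a finite Lipschitz function of $B_2$, so it is integrable. By Jensen's inequality,
$$
\ee_1e^{\ee_2(H-\ell)}\le\ee_2\ee_1e^{H-\ell}=1 .
$$
The hypothesis for $i=2$, applied at the point $y+A_1$, therefore gives
$$
\log\ee e^{\Phi(y+A_1+A_2)}\le\log\ee_1e^{\ee_2H}+r_2\le\ee_2\ell+r_2 .
$$
The hypothesis for $i=1$, applied at $y+B_2$, gives $\ell\le\ee_1\Phi(y+B_1+B_2)+r_1$. This completes the proof.
\end{proof}

\begin{lem}\label{lemT}
Let $F\ge0$ and $\ee e^{F/K}\le2$.
\begin{enumerate}
\item For all $L>0$, $\ \ee(F-L)^+\le Ke^{-L/K}$.
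\item If $L\ge5K$ and $0<\lambda\le3/L$, then $\ee[\phi(\lambda F)\one_{\{F>L\}}]\le2e^{-L/K}\phi(\lambda L)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), apply $u^+\le e^{u-1}$ with $u=(F-L)/K$ and use $2/e\le1$.

For (2), the function $\phi(w)/(w^2e^w)=\int_0^1ue^{-uw}\,du$ is nonincreasing in $w$. Hence, on $\{F>L\}$,
$$
\frac{\phi(\lambda F)}{\phi(\lambda L)}\le\Bigl(\frac FL\Bigr)^2e^{\lambda(F-L)}\le e^{(2/L+\lambda)(F-L)}\le e^{(F-L)/K}.
$$
It remains to take expectations.
\end{proof}

\end{document}
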